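# On Lower and Upper Bounds for Preconditioned Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an optimization algorithm must store about the Hessian of a quadratic function in order to outperform the Heavy Ball method. We consider stationary linear iterative algorithms with arbitrary, possibly non-commuting, matrix coefficients, combined with arbitrary polynomial acceleration. Suppose that the Hessian has dimension $d$ and condition number $\kappa$, that it is known to accuracy $1/\mathrm{poly}(\kappa)$, and that the coefficient matrices are described by $d^2/\mathrm{polylog}(\kappa)$ bits. We prove that the worst-case iteration complexity is then at least $1-o(1)$ times that of the Heavy Ball method. The bound holds in fixed dimension and for every number of iterations. Since $O(d^2\ln\kappa)$ bits remove the dependence on $\kappa$ altogether, this determines the storage needed for any worst-case speedup, up to logarithmic factors. The bound extends to preconditioned conjugate gradients. We also show that cyclic algorithms can escape it.

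**Keywords:** Smooth and Strongly Convex Optimization, Preconditioning, Heavy Ball method, Conjugate Gradients, Random Matrices

## 1 Introduction

The basic instance of smooth and strongly convex optimization is the problem

$$\min_{x\in\mathbb R^d} f(x)=\tfrac12x^\top Ax+b^\top x,$$

where $A$ is symmetric with spectrum in $[1,\kappa]$. The Heavy Ball method (Polyak, 1964) knows only $\kappa$, and converges at the rate

$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Newton's method stores $A^{-1}$ and converges in one step. Many practical algorithms lie between the two. They multiply gradients by a diagonal, sparse, low-rank or otherwise compact *preconditioner*, fitted to $A$ in advance. Can some compact format improve on $\rho_\kappa$ for every Hessian?

Oracle lower bounds do not address this question. Those of Nemirovsky and Yudin (1983), and their randomized versions (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026), concern algorithms which start with no information about $A$ beyond $\kappa$. They also stop at $d$ iterations.

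Arjevani, Shalev-Shwartz and Shamir (2015) introduced $p$-Stationary Canonical Linear Iterative ($p$-SCLI) algorithms to obtain bounds in fixed dimension. They proved a $\kappa^{1/p}$ lower bound for diagonal inversion matrices, and expected their approach to reach much wider classes. They also proposed a conservation law between the effort invested in approximating $A^{-1}$ and the number of iterations.

Arjevani and Shamir (2016) obtained the sharp rate $\rho_\kappa$ for *oblivious* algorithms, whose coefficients depend only on the spectral bounds. Ugrinovskii et al. (2023) and Wu et al. (2024) derived this rate from the theory of gain margins. Musco et al. (2018), motivated by Greenbaum (1989), considered scalar polynomials tuned to an approximately known spectrum. They proved a lower bound of $\Omega(\kappa^{1/5})$ and expected the true exponent to be $1/2$. None of these results covers a general preconditioner fitted to $A$.

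We prove a bound which does not depend on the format of the preconditioner.

*A stationary linear algorithm which tolerates small errors in the Hessian must store nearly $d^2$ bits in order to improve on the Heavy Ball method by any constant factor.*

The proof starts from a random Hessian whose eigenvalues are spread over all scales. Against this Hessian, a fixed matrix behaves like a single complex number, except with probability $\exp(-d^2/\mathrm{polylog}\,\kappa)$. This permits a union bound over all short descriptions. However, the approximation has error $1/\mathrm{polylog}\,\kappa$, while the quantity to be bounded is only about $2/\sqrt\kappa$. We therefore attach a superharmonic function to each scale of the spectrum and apply the minimum principle one scale at a time. Each additive error then costs only a factor close to one.

Our contributions are as follows.

- We show that $p$-SCLIs described by $d^2/\mathrm{polylog}(\kappa)$ bits need $(\frac12-o(1))\sqrt\kappa\ln(1/\delta)$ iterations to reduce the error by a factor $\delta$. This remains true under polynomial acceleration tuned to the Hessian (Theorem 7).
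- We deduce the same bound for families with that many real parameters, and for the first $d/\mathrm{polylog}(\kappa d)$ steps of preconditioned conjugate gradients (Corollaries 8 and 9).
- We show that the rate is tight, and that the storage threshold is tight up to logarithmic factors. We also show that cyclic algorithms can be exponentially faster with almost no information (Section 5).

### 1.1 Notation

Norms are Euclidean or spectral, and $\rho(X)$ is the spectral radius. We write $\mathcal S$ for the set of symmetric $d\times d$ matrices with spectrum in $[1,\kappa]$, and assume $\kappa\ge2$. Balls are taken in the space of symmetric matrices. Constants in $O(\cdot)$ are absolute. Finally,

$$g_\kappa=\ln(1/\rho_\kappa)=2\operatorname{arcsinh}\big((\kappa-1)^{-1/2}\big)\in[2/\sqrt\kappa,\,2).$$

## 2 Framework

We begin with an example which shows what a general lower bound has to assume. We then define the model and describe its scope.

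### 2.1 Case Study - A Rank-One Correction

Consider the iteration $x\mapsto x+N\nabla f(x)$ with $N=-I/\kappa+vw^\top$. Suppose that $A$ has simple spectrum and that $w$ is not orthogonal to any eigenvector. By pole placement (Wonham, 1967), some $v$ makes $I+NA$ nilpotent. Thus $2d$ real numbers suffice for spectral radius zero. Likewise, $d$ exact step sizes make gradient descent terminate.

Both constructions rely on exact knowledge of $A$. We shall require the algorithm to tolerate a small error in $A$. Only the logarithm of this error will enter the bounds.

### 2.2 Definitions

**Definition 1.** A *first-order $p$-SCLI* is an iteration

$$x^k=\sum_{i=0}^{p-1}\Big(B_ix^{k-p+i}+N_i\nabla f(x^{k-p+i})\Big),\qquad \sum_{i=0}^{p-1}B_i=I,$$

where $B_i,N_i$ are real $d\times d$ matrices.

In the terminology of Arjevani et al. (2015), the coefficient matrices are $B_i+N_iA$, the inversion matrix is $\sum_iN_i$, and the constraint is the consistency identity. We do not assume simultaneous triangularizability. If the coefficients are drawn i.i.d. at each step, the expected iterates follow a recursion of the same form.

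Put

$$Q(z)=z^pI-\sum_iB_iz^i,\qquad P(z)=\sum_iN_iz^i,\qquad \mathcal L(z,A)=Q(z)-P(z)A.$$

At each step, the stacked errors of $p$ consecutive iterates are multiplied by a block companion matrix $M(A)$. Its eigenvalues are the roots of $\det\mathcal L(z,A)$.

An *acceleration polynomial* for $k$ steps is a polynomial $r$ with $\deg r\le k$ and $r(1)=1$. Combining the iterates with the coefficients of $r$ multiplies the initial error by $r(M(A))$. The worst-case relative error is therefore at least $\rho(r(M(A)))$. The unaccelerated algorithm corresponds to $r(z)=z^k$.

**Definition 2.** A *strategy with $S$ bits and tolerance $\varepsilon$* fixes a family $\mathfrak A$ of at most $2^S$ first-order $p$-SCLIs. Given $\tilde A\in\mathcal S$, it selects a member of $\mathfrak A$ and an acceleration polynomial by an arbitrary rule. These are then run on a Hessian $A\in\mathcal S$ with $\|A-\tilde A\|\le\varepsilon$.

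The strategy is not charged for computation, for matrices fixed in advance, or for the polynomial.

### 2.3 Specifications for Some Preconditioned Algorithms

**Preconditioned gradient methods.** Fix a matrix $N$ and use any schedule of scalar step sizes and momenta. The error is multiplied by $r(I+NA)$ for some acceleration polynomial $r$. This covers the preconditioned Heavy Ball, Nesterov and Chebyshev methods. Only $N$ counts towards $S$.

**Matrix momentum.** Each past point and each past gradient may have its own matrix. The matrices may be diagonal, sparse, low-rank, Kronecker products, hierarchical, or given by small linear circuits.

**Methods outside the scope.** A Gauss–Seidel sweep on a dense matrix uses order $d^2$ of its entries in $N$. A multigrid cycle alternates different matrices between gradient evaluations. Our hard Hessians are dense, so the results do not restrict preconditioners for special classes such as graph Laplacians.

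## 3 Deriving Bounds for Preconditioned $p$-SCLI Algorithms

In this section $\gamma$ is smaller than a sufficiently small absolute constant, and $0<\varepsilon\le\gamma$. We set

$$\ell=\frac{\ln(\kappa/\varepsilon)}{\gamma},\qquad t=\frac1\ell\le\gamma,\qquad \theta=\ell^{-500},\qquad \eta=\theta^3,$$

and assume $d\ge\eta^{-10}$. The exponents have not been optimized.

### 3.1 The Response Matrix

Fix an algorithm and a matrix $\tilde A$. Its *response matrix* is

$$R(z)=\mathcal L(z,\tilde A)^{-1}P(z).$$

Where $P(z)$ is invertible, $R(z)=(\Phi(z)-\tilde A)^{-1}$, with $\Phi=P^{-1}Q$ depending on the algorithm alone. We have $R(z)=O(1/z)$ at infinity. Consistency gives $Q(1)=0$, so $R(1)=-\tilde A^{-1}$ whenever $\mathcal L(1,\tilde A)$ is invertible.

Let $r$ be a nonconstant acceleration polynomial for $k$ steps. Let $E>0$ be any upper bound on $\rho(r(M(A)))$ over the ball $\|A-\tilde A\|\le\varepsilon$, and define

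$$u(z)=\frac1k\ln\frac{|r(z)|}{E}-\gamma g_\kappa. \tag{1}$$

Our goal is to bound $u(1)$ from above. Tolerance is used only through the next lemma, which is proved in Section A.1.

**Lemma 3.** *On $\{u\ge0\}$ the matrix $\mathcal L(z,\tilde A)$ is invertible, and $\|R(z)\|\le e^{4\gamma\ell-u(z)}$.*

### 3.2 Simplified Scalar Case

Let $g$ be the Green function of the complement of $[0,1]$ with pole at infinity (see Ransford, 1995). It satisfies

$$\cosh g(\omega)=|\omega|+|1-\omega|,\qquad g(\omega)=\int_0^1\ln\Big|1-\frac\omega w\Big|\frac{dw}{\pi\sqrt{w(1-w)}}. \tag{2}$$

Suppose that $\Phi(z)=\varphi(z)I$, and that the bound $E$ holds on all of $\mathcal S$. Then $\varphi$ omits $[1,\kappa]$ on $\{u>0\}$ and has a pole at infinity. The minimum principle gives $g((\varphi-1)/(\kappa-1))\ge u$. Since $\varphi(1)=0$, we get $u(1)\le g_\kappa$. This is the classical argument; compare Driscoll et al. (1998) and Wu et al. (2024).

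For the general case we use a smoothed version of $g$. Let $\mu$ be the law of $e^{-U}X$, where $U$ is uniform on $[0,\gamma]$ and $X$ is independent with the arcsine density in (2). Put

$$\bar g(\omega)=\int\ln|1-\omega/w|\,d\mu(w)=\frac1\gamma\int_0^\gamma g(e^x\omega)\,dx.$$

The following inequality is the source of the exponent $1/2$.

**Lemma 4.** *For all $\omega\in\mathbb C$, we have $\bar g(4\omega)\ge\min\{2(1-t^2)\bar g(\omega),\,t\}$.*

**Proof.** The function $2\sinh^2(g/2)=|\omega|+|1-\omega|-1$ is convex, nonnegative and zero at the origin. Hence $g$ is nondecreasing along rays, and

$$\sinh(g(4\omega)/2)\ge2\sinh(g(\omega)/2)\ge g(\omega).$$

So $g(\omega)\le t$ implies $g(4\omega)\ge2(1-t^2)g(\omega)$. If $g(e^\gamma\omega)\le t$, we average this inequality over the points $e^x\omega$. Otherwise $\bar g(4\omega)\ge g(e^\gamma\omega)>t$. ∎

### 3.3 General Case and the Role of the Hessian

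Let $J$ be the largest nonnegative integer with $2^Jg_\kappa\le t/2$, or $J=0$ if there is none. Set

$$\lambda_j=4^{-j}(1-10\gamma)(\kappa-1),\qquad j=0,\dots,J.$$

Then $J\le\gamma\ell$, $\lambda_J\ge1/2$ and $2^Jg_\kappa\ge t/4$. Put $q=\lceil\eta^{-2}\rceil$ and $m=q\lfloor\theta d/q\rfloor$. Let $W$ be a diagonal matrix with three kinds of weights.

- The *bulk* has $4d$ weights in geometric progression from $\gamma/40$ to $\gamma/20$.
- The *ladder* has $\lfloor\gamma^2d/2\rfloor$ weights in geometric progression from $\gamma/1000$ to $\lambda_0$.
- For each $j\le J$, the *test block* $W_j$ has the weights $\lambda_jx_1,\dots,\lambda_jx_q$, each repeated $m/q$ times. Here $\mu([0,x_i])=i/q$ and $x_q=1$.

There are at most $5d$ weights. Let $G$ have $d$ rows, one column per weight, and independent $N(0,1/d)$ entries. Write $G_j$ for the columns of test block $j$. Define

$$A_0=(1+2\gamma)I+GWG^\top,\qquad \mathcal B=\{\tilde A:\|\tilde A-A_0\|\le\eta^3\}.$$

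Let $G',W'$ be the parts of $G,W$ outside the bulk. Let $\mathcal E$ be the event that the bulk part of $G$ has norm at most $4$, and that all singular values of $G'$ lie in $[1-2\gamma,1+2\gamma]$. Since $G'$ has at most $\gamma^2d$ columns, the standard Gaussian singular value bounds (Davidson and Szarek, 2001) give $\Pr(\mathcal E)\ge1-3e^{-\gamma^2d/2}$. On $\mathcal E$, every $\tilde A\in\mathcal B$ satisfies

$$(1+\gamma)I\preceq\tilde A\preceq(1+3\gamma)I+G'W'G'^\top\preceq(\kappa-\gamma)I. \tag{3}$$

In particular, the $\varepsilon$-ball around $\tilde A$ lies in $\mathcal S$.

We measure a complex matrix $R$ at scale $\lambda_j$ by

$$v_j(R)=-\frac1{2m}\ln\det\big(X_j^*X_j+e^{-2\ell^2}I\big)-\frac1m\ln\det W_j,\qquad X_j=G_j^\top RG_j.$$

The next proposition says that these measurements behave as if $\Phi$ were a scalar. Its proof is given in Section A.2.

**Proposition 5.** *Fix $\Phi\in\mathbb C^{d\times d}$. Outside an event of probability at most $e^{-\eta^5d^2}$, the following holds on $\mathcal E$. For every $\tilde A\in\mathcal B$ such that $R=(\Phi-\tilde A)^{-1}$ exists and $\|R\|\le e^\ell$, either*

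1. *there is $\omega\in\mathbb C$ with $v_j(R)=\bar g(\omega/\lambda_j)+O(\ell^{-4})$ for all $j$, or*
2. *$v_j(R)\ge1/5$ for all $j$.*

Put $V_j(z)=v_j(R(z))+t^3$. Combining Proposition 5 with Lemma 4 and a union bound gives the following statement (see Section A.3).

**Lemma 6.** *Let $|\mathfrak A|\le2^S$ and $S+\log_2(2pd)\le\eta^{20}d^2$. Some realization of $G$ satisfies $\mathcal E$ and has the following property. For every algorithm in $\mathfrak A$, every $\tilde A\in\mathcal B$, and every $z$ at which $\mathcal L(z,\tilde A)$ is invertible and $\|R(z)\|\le e^{\ell/2}$,*

$$V_j(z)\ge0\quad(j\le J),\qquad V_j(z)\ge\frac{(1+6t^2)t}2\ \Longrightarrow\ V_{j+1}(z)\ge t\quad(j<J). \tag{4}$$

## 4 Lower Bounds

### 4.1 Arbitrary Coefficient Matrices

Fix $G$ as in Lemma 6, a matrix $\tilde A\in\mathcal B$, an algorithm in $\mathfrak A$, and $u$ as in (1). We show that

$$u(1)\le(1+O(\gamma))g_\kappa. \tag{5}$$

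We may assume $u(1)>0$. By Lemma 3, (4) holds throughout $\{u\ge0\}$.

By the Cauchy–Binet formula, the determinant defining $v_j(R(z))$ is a positive sum of squared moduli of holomorphic functions. Hence $V_j$ is continuous and superharmonic near $\{u\ge0\}$. For $a,H>0$, the function $u$ is harmonic on the bounded set $\{0<u<a\}$. Since $V_j\ge0$, the minimum principle gives

$$V_j\ge H\text{ on }\{u\ge a\}\quad\Longrightarrow\quad V_j\ge H\min\{u/a,1\}\text{ on }\{u\ge0\}. \tag{6}$$

**The largest scale.** Where $u\ge\ell^2$, Lemma 3 gives

$$V_0\ge-\ln\big(4\|R\|+e^{-\ell^2}\big)-\ln\kappa\ge(1-\gamma)\ell^2.$$

By (6),

$$V_0\ge(1-\gamma)\min\{u,\ell^2\}. \tag{7}$$

**Passing to the next scale.** We claim that on $\{u\ge0\}$,

$$V_j\ge\min\{a_ju,t\},\qquad a_j=(1-\gamma)\Big(\frac2{1+6t^2}\Big)^j. \tag{8}$$

For $j=0$ this follows from (7). Assume it for $j$. Where $u\ge t/a_{j+1}$ we have $V_j\ge(1+6t^2)t/2$, and so $V_{j+1}\ge t$ by (4). Now (6) gives the claim for $j+1$. Since $J\le\gamma\ell$, we have $a_J\ge(1-O(\gamma))2^J$.

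**The smallest scale.** At $z=1$ we have $R=-\tilde A^{-1}$. Put $a=(1+3\gamma)/(1-2\gamma)^2$. By (3),

$$G'^\top\tilde A^{-1}G'\succeq\big(W'+(1+3\gamma)(G'^\top G')^{-1}\big)^{-1}\succeq(W'+aI)^{-1}.$$

Take the principal submatrix of test block $J$. Its weights are upper quantiles and $\ln(1+a/w)$ decreases in $w$, so

$$v_J(R(1))\le\frac1m\ln\det(I+aW_J^{-1})\le\bar g(-a/\lambda_J)\le2\operatorname{arcsinh}\sqrt{e^\gamma a/\lambda_J}.$$

Using the concavity of $\operatorname{arcsinh}$ and $2^Jg_\kappa\ge t/4$, we obtain

$$V_J(1)\le(1+O(\gamma))2^Jg_\kappa.$$

If $J=0$, comparison with (7) proves (5). If $J>0$, the right-hand side is smaller than $t$, and comparison with (8) proves (5).

By (1), inequality (5) says that $E\ge\rho_\kappa^{(1+O(\gamma))k}$. For constant $r$ this is trivial. Finally, we run the argument with a small constant multiple of $\gamma$, decreasing $\varepsilon$ if necessary. This changes $\ell$ by a constant factor, and yields our main result.

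**Theorem 7.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le\gamma\le1/2$ and $\ell=\ln(\kappa/\varepsilon)/\gamma$. Let $\mathfrak A$ be a family of at most $2^S$ first-order $p$-SCLIs over $\mathbb R^d$, where*

$$S+\log_2(2pd)\le d^2/\ell^c.$$

*Then there is a ball $\mathcal B\subset\mathcal S$ of radius $\ell^{-c}$ such that, for every $\tilde A\in\mathcal B$, every algorithm in $\mathfrak A$, every $k\ge1$ and every acceleration polynomial $r$ for $k$ steps,*

$$\max_{A\in\mathcal S,\ \|A-\tilde A\|\le\varepsilon}\rho\big(r(M(A))\big)\ \ge\ \left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{(1+\gamma)k}.$$

Taking $\gamma=1/\ln\kappa$ and $\varepsilon=1/\mathrm{poly}(\kappa)$ gives the bound announced in the introduction. The dimension may be polylogarithmic in $\kappa$, and $k$ is unrestricted. For fixed $\kappa,\gamma,\varepsilon$, the theorem allows $S=\Omega(d^2)$.

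### 4.2 Real Parameters and Conjugate Gradients

Tolerance follows from a convergence guarantee of the usual form $C\rho^k$. For such guarantees the coefficients may depend on the exact Hessian, and may be real numbers.

An *$(S,\nu,C)$-family* is a union of at most $2^S$ sets of first-order $p$-SCLIs, each parametrized by $\xi\in[0,1]^\nu$, such that $\sum_i\|N_i(\xi)\|\le C$ and

$$\sum_i\big(\|B_i(\xi)-B_i(\xi')\|+\|N_i(\xi)-N_i(\xi')\|\big)\le C\|\xi-\xi'\|_\infty.$$

For example, the bits may specify a sparsity pattern and $\xi$ the nonzero entries. Below, $c'$ is a sufficiently large absolute constant. The proofs are in Sections A.4 and A.5.

**Corollary 8.** *Let $C\ge2$ and $0<\gamma\le1/2$. Suppose that for every $A\in\mathcal S$, some member of an $(S,\nu,C)$-family satisfies $\|M(A)^k\|\le C\rho^k$ for all $k\ge0$. If $\rho<\rho_\kappa^{1+\gamma}$, then*

$$S+\nu+\log_2(2pd)>d^2\big(\gamma/\ln(\kappa C)\big)^{c'}.$$

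Conjugate gradients chooses its polynomial using the exact $A$ and $b$, and terminates within $d$ steps. Until shortly before that point, it obeys the same bound.

**Corollary 9.** *Let $0<\varepsilon\le\gamma\le1/2$ and $\ell'=\ln(\kappa d/\varepsilon)/\gamma$. Consider at most $2^S$ positive definite preconditioners, each of condition number at most $1/\varepsilon$, where $S+1\le d^2/\ell'^{c'}$. There is $\tilde A\in\mathcal S$ with the following property. For each of these preconditioners there is $A\in\mathcal S$ with $\|A-\tilde A\|\le\varepsilon$ such that, for every $k\le d/\ell'^{c'}$, preconditioned conjugate gradients in exact arithmetic satisfies*

$$\max_{x^0\ne x^*}\frac{\|x^k-x^*\|_A}{\|x^0-x^*\|_A}\ge\rho_\kappa^{(1+\gamma)k},$$

*where $x^*$ is the minimizer and $\|x\|_A^2=x^\top Ax$.*

## 5 Upper Bounds

### 5.1 Are the Rate and the Threshold Tight?

Chebyshev acceleration of gradient descent has error at most $2\rho_\kappa^k$ with $S=0$. Thus the rate in Theorem 7 is tight.

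At the other end, $\mathcal S$ has a $1/4$-net of size $(O(\kappa))^{d^2}$. Let $A_1$ be the net point nearest to $\tilde A$. For $\varepsilon\le1/4$, the step $x\mapsto x-A_1^{-1}\nabla f(x)$ at least halves the error. So $O(d^2\ln\kappa)$ bits give a rate independent of $\kappa$. The whole transition from the Heavy Ball method to Newton's method takes place within a polylogarithmic factor in storage.

### 5.2 Cyclic Algorithms

A *cyclic* algorithm is one as in Definition 1 whose matrices vary periodically with $k$. Theorem 7 fails for these algorithms: an estimate of the determinant is enough information.

**Proposition 10.** *There is a family of $O(d\ln\kappa)$ cyclic algorithms, with period and memory $O(d^5)$, with the following property. For every $\tilde A\in\mathcal S$, one of them at least halves the error in each period, for all $A$ with $\|A-\tilde A\|\le1/(10d)$.*

**Proof.** Let $x$ be the point at the start of a period. Each product $Av=\nabla f(x+v)-\nabla f(x)$ costs one step. With the matrix units $E_{ab}$,

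$$\operatorname{Tr}(A^i)\,v=\sum_{a,b}E_{ab}A^iE_{ba}v,$$

which costs $O(d^3)$ steps for $i\le d$. Let $e_j$ be the elementary symmetric functions of the eigenvalues of $A$. We have

$$je_j=\sum_{i=1}^j(-1)^{i-1}\operatorname{Tr}(A^i)e_{j-i},\qquad \operatorname{adj}(A)=\sum_{j=0}^{d-1}e_j(-A)^{d-1-j}.$$

These identities compute $\operatorname{adj}(A)\nabla f(x)$ in $O(d^5)$ steps, with coefficients independent of $A$.

Let $D$ be a power of $1.1$ within a factor $1.1$ of $\det\tilde A$. End the period at $x-\operatorname{adj}(A)\nabla f(x)/D$. This multiplies the error by $1-\det A/D$, and $\det A/D\in[0.8,1.25]$. ∎

For $d$ a suitable power of $\ln\kappa$, this separates $\mathrm{polylog}(\kappa)$ iterations from $\sqrt\kappa$. The algorithm relies on large exact cancellations, so it is of theoretical interest only. We leave open whether Theorem 7 extends to time-varying matrices when the algorithm must also tolerate a separate error in each gradient.

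## References

- O. Ajanki, L. Erdős and T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields*, 2019.
- Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.
- Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
- P. Biane. Processes with free increments. *Math. Z.*, 1998.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- T. Driscoll, K.-C. Toh and L. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.
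- J. Feinberg and A. Zee. Non-Hermitian random matrix theory: method of Hermitian reduction. *Nuclear Phys. B*, 1997.
- A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 1979.
- A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 1989.
- U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 2005.
- C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. *SODA*, 2018.
- A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
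- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- V. Ugrinovskii, I. Petersen and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
- W. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 1967.
- W. Wu, J. Chen, M. Jovanović and T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

## Appendix A. Proofs

Sections A.1–A.3 use the parameters of Section 3.

### A.1 Proof of Lemma 3

On $\Omega=\{u>-\gamma g_\kappa\}$ we have $|r|>E$. So $\mathcal L(z,A)$ is invertible there for all $A$ in the $\varepsilon$-ball around $\tilde A$.

Let $\|A-\tilde A\|\le\varepsilon/2$, let $x$ be a real unit vector, and put $\varphi(z)=x^\top\mathcal L(z,A)^{-1}P(z)x$. For real $|\delta|\le\varepsilon/2$,

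$$\det\mathcal L(z,A+\delta xx^\top)=(1-\delta\varphi(z))\det\mathcal L(z,A).$$

Hence, unless $\varphi\equiv0$, the meromorphic function $\omega=1/2+1/(\varepsilon\varphi)$ omits $[0,1]$ on $\Omega$ and has a pole at infinity.

The function $g(\omega)-u-\gamma g_\kappa$ is superharmonic on $\Omega$. It has nonnegative lower limits at the boundary. It is bounded below near infinity, since $\deg r\le k$. It is therefore nonnegative. On $\{u\ge0\}$, (2) now gives $1+2/(\varepsilon|\varphi|)\ge\cosh(\gamma g_\kappa)$, and so

$$|\varphi|\le C_0:=\kappa/(\varepsilon\gamma^2).$$

For real unit vectors $x_1,x_2$, write $n_{ab}=x_a^\top R(z)x_b$. Polarization gives $|n_{12}+n_{21}|\le2C_0$. Replacing $\tilde A$ by $\tilde A+\frac\varepsilon2x_1x_1^\top$ changes $n_{22}$ by $n_{12}n_{21}/(2/\varepsilon-n_{11})$. This change is at most $2C_0$ in modulus, so $|n_{12}n_{21}|\le6C_0^2$. The two bounds give $|n_{12}|\le4C_0$, and thus $\|R\|\le8C_0\le e^{4\gamma\ell}$.

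Finally, $\ln\|R\|+u$ is subharmonic on $\{u>0\}$ and bounded above near infinity. The maximum principle bounds it by $4\gamma\ell$. ∎

### A.2 Proof of Proposition 5

The proposition is a quantitative form of free subordination (Biane, 1998). We use Hermitian reduction (Feinberg and Zee, 1997), Gaussian integration by parts as in Haagerup and Thorbjørnsen (2005), and a stability argument in the spirit of Ajanki et al. (2019). The estimates we need are uniform in $\Phi$, and are proved below.

#### A.2.1 Preliminaries

An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$.

The weights have two counting properties.

- **(W1)** Every interval $[w,1.2w]\subset[\gamma/1000,\lambda_0]$ contains at least $\ell^{-3}d$ ladder weights.
- **(W2)** For $\eta\le x\le1$, every interval $[w,e^xw]$ contains $O(xd)$ weights.

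For (W1), the ladder has logarithmic length at most $2\gamma\ell$. Property (W2) is clear for the two progressions. Under $\mu$, the variable $\ln w$ has density at most $1/\gamma$. So the test blocks contribute at most $(J+1)m(x/\gamma+2/q)=O(xd)$.

All test weights are $\Omega(q^{-2})$, and all weights are at most $\lambda_0$.

#### A.2.2 Regularized Determinants

For a scale $s\in[\gamma/160,\lambda_0]$, put

$$\Psi=\frac{\Phi-(1+2\gamma)I}s,\qquad y_i=\frac s{w_i},\qquad K=\begin{pmatrix}\Psi&G\\G^\top&\operatorname{diag}(y)\end{pmatrix},$$

where $w_i$ are the weights. Let $K_j$ be obtained from $K$ by setting $y_i=0$ on test block $j$. Define

$$F(K)=\tfrac12\ln\det(K^*K+\eta^2),\qquad Z(K)=\eta^2\operatorname{Tr}(K^*K+\eta^2)^{-1}.$$

Both are sums of $1/\eta$-Lipschitz functions of the singular values. Hence both are $\sqrt{6d}/\eta$-Lipschitz in the Frobenius norm and $6d/\eta$-Lipschitz in the spectral norm.

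**Lemma 11.** *Suppose that $\mathcal E$ holds and that $R=(\Phi-A_0)^{-1}$ has norm at most $e^\ell$. Then*

$$-O(\ell)Z(K)-m\eta^2\ \le\ mv_j(R)-F(K)+F(K_j)\ \le\ O(\ell^2)Z(K_j).$$

**Proof.** By perturbing $\Phi$ and using continuity, we may assume that $X_j$ is invertible. Block inversion gives

$$K^{-1}=\begin{pmatrix}sR&-RGW\\-WG^\top R&(W+WG^\top RGW)/s\end{pmatrix},$$

so $\|K^{-1}\|\le e^{O(\ell)}$. Let $U$ be the coordinate embedding of test block $j$. Then $K_j=K-sUW_j^{-1}U^\top$, and the Woodbury identities give

$$\frac{\det K_j}{\det K}=\det(-X_jW_j),\qquad X_j^{-1}=-W_j-sU^\top K_j^{-1}U,$$

$$K_j^{-1}=K^{-1}-sK^{-1}UW_j^{-1}X_j^{-1}W_j^{-1}U^\top K^{-1}.$$

Let $a_i$, $b_i$ and $c_i$ be the decreasing singular values of $K_j^{-1}$, $X_j^{-1}$ and $K^{-1}$, with $b_i=0$ for $i>m$. The identities imply $b_i\le\kappa(1+a_i)$ and $a_i\le e^{O(\ell)}(1+b_i)$. They also give

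$$mv_j-F(K)+F(K_j)=\frac12\sum_i\ln\frac{1+\eta^2a_i^2}{1+e^{-2\ell^2}b_i^2}-\frac12\sum_i\ln(1+\eta^2c_i^2).$$

Since $Z(K)=\sum_i\eta^2c_i^2/(1+\eta^2c_i^2)$ and $c_i\le e^{O(\ell)}$, the second sum lies between $0$ and $O(\ell)Z(K)$.

In the first sum, only terms with $i\le m$ can be negative. Each is at least $-\eta^2$, because $2\kappa^2e^{-2\ell^2}\le\eta^2$. A term with $\eta a_i\le1$ is at most $\eta^2a_i^2$, and every term is at most $O(\ell^2)$. So the first sum is at most $O(\ell^2)Z(K_j)$. ∎

#### A.2.3 Fixed-Point Equations

Identify $\tau\in\mathbb C$ with $\operatorname{diag}(\tau,\bar\tau)$, and let $\mathbf j=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The matrices $\tau-\sigma\mathbf j$ with real $\sigma$ are quaternions, and $|\cdot|$ denotes their multiplicative norm. Write $\boldsymbol\Psi=\operatorname{diag}(\Psi,\Psi^*)$. For a $2\times2$ array of $d\times d$ matrices, $\operatorname{tr}$ takes the normalized trace of each entry. Put

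$$\mathcal R=\begin{pmatrix}K&\eta\\-\eta&K^*\end{pmatrix}^{-1}=\begin{pmatrix}K^*(KK^*+\eta^2)^{-1}&-\eta(K^*K+\eta^2)^{-1}\\\eta(KK^*+\eta^2)^{-1}&K(K^*K+\eta^2)^{-1}\end{pmatrix}. \tag{9}$$

Then $\|\mathcal R\|\le1/\eta$. We view $\mathcal R$ as a matrix of $2\times2$ blocks, indexed like $K$. The indices $a,b$ run over the first $d$ coordinates, and $i$ runs over the weights.

**Lemma 12.** *For every $\Psi$ and every real vector $y$, there are quaternions $\mathbf a=\tau-\sigma\mathbf j$ and $\mathbf b=\tilde\tau-\tilde\sigma\mathbf j$, continuous in $(\Psi,y)$, with $\sigma,\tilde\sigma\ge\eta$, such that $\mathbb EZ(K)=\eta d(\sigma+\tilde\sigma-2\eta)$ and*

$$(y_i-\mathbf a)\,\mathbb E\mathcal R_{ii}\approx1,\qquad \mathbf a+\eta\mathbf j\approx\operatorname{tr}(\boldsymbol\Psi-\mathbf b)^{-1},\qquad \mathbf b+\eta\mathbf j\approx\frac1d\sum_i(y_i-\mathbf a)^{-1}. \tag{10}$$

*Each error has norm at most $\eta^2$.*

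**Proof.** By (9), the matrices $T=\frac1d\mathbb E\sum_a\mathcal R_{aa}$ and $\tilde T=\frac1d\mathbb E\sum_i\mathcal R_{ii}$ have the form

$$T=\begin{pmatrix}\tau&-\sigma_1\\\sigma_2&\bar\tau\end{pmatrix},\qquad \tilde T=\begin{pmatrix}\tilde\tau&-\tilde\sigma_1\\\tilde\sigma_2&\overline{\tilde\tau}\end{pmatrix},$$

where the four off-diagonal parameters are nonnegative and

$$\sigma_1+\tilde\sigma_1=\sigma_2+\tilde\sigma_2=\mathbb EZ(K)/(\eta d). \tag{11}$$

Before taking expectations, the entries of $T$ and $\tilde T$ are $O(1/(d\eta^2))$-Lipschitz functions of $\sqrt d\,G$. Their standard deviations obey the same bound.

Gaussian integration by parts gives

$$\mathbb E\sum_aG_{ai}\mathcal R_{ai}=-\frac1d\mathbb E\sum_a(\mathcal R_{aa}\mathcal R_{ii}+\mathcal R_{ai}\mathcal R_{ai}),$$

$$\mathbb E\sum_iG_{ai}\mathcal R_{ib}=-\frac1d\mathbb E\sum_i(\mathcal R_{ii}\mathcal R_{ab}+\mathcal R_{ia}\mathcal R_{ib}).$$

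The second terms contribute $O(1/(d\eta^2))$. In the second line this holds in operator norm over $(a,b)$, since each of the four components is a sum of two products of submatrices of $\mathcal R^\top$ and $\mathcal R$. Substitute into the identity defining $\mathcal R$, and replace the normalized sums by their means. This gives

$$(y_i+\eta\mathbf j-T)\mathbb E\mathcal R_{ii}=1+O\Big(\frac1{d\eta^3}\Big),\qquad(\boldsymbol\Psi+\eta\mathbf j-\tilde T)\,\mathbb E(\mathcal R_{ab})_{a,b}=I+O\Big(\frac1{d\eta^3}\Big).$$

After right multiplication by $-\mathbf j$, both left factors have Hermitian part at least $\eta$. Their inverses therefore have norm at most $1/\eta$.

Invert the first factor and sum over $i$. For $n=1,2$ we get $\tilde\sigma_n=\beta_0(\sigma_n+\eta)+O(1/(d\eta^4))$, with the same $\beta_0>0$. Together with (11), this gives

$$|\sigma_1-\sigma_2|=|\tilde\sigma_1-\tilde\sigma_2|=O(1/(d\eta^4)).$$

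Set $\sigma=\eta+(\sigma_1+\sigma_2)/2$, and define $\tilde\sigma$ likewise. Then (10) holds with errors $O(1/(d\eta^6))\le\eta^2$. ∎

Associate with $\mathbf a$ the complex number

$$\chi=\operatorname{Re}\tau+\mathrm i\sqrt{(\operatorname{Im}\tau)^2+\sigma^2}.$$

Then $\operatorname{Im}\chi\ge\eta$, and $|y-\mathbf a|=|y-\chi|$ for every real $y$. Put

$$r_i=\frac1{|y_i-\chi|},\qquad\beta=\frac1d\sum_ir_i^2,\qquad\alpha=\frac1d\operatorname{Tr}\big((\Psi-\tilde\tau)^*(\Psi-\tilde\tau)+\tilde\sigma^2\big)^{-1}.$$

The lower left entries in (10) give $\tilde\sigma\alpha\le\sigma$ and $\sigma\beta\le\tilde\sigma$. Hence

$$\alpha\beta\le1. \tag{12}$$

For $Y=(\boldsymbol\Psi-\mathbf b)^{-1}$ we have $\operatorname{tr}YY^*=\operatorname{tr}Y^*Y=\alpha I_2$. The Cauchy–Schwarz inequality and (10) then give

$$|\chi|\le\sqrt\alpha+2\eta\le\beta^{-1/2}+2\eta.$$

We now choose the scale. At $s=\gamma/160$, the $4d$ bulk weights have $y_i\le1/4$. So $\beta^{-1/2}\le(1/4+|\chi|)/2$, which forces $|\chi|<1/2$. By continuity, we can fix $s$, depending only on $\Phi$, such that one of the following holds.

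- **Case I:** $|\chi|=1/2$.
- **Case II:** $s=\lambda_0$ and $|\chi|<1/2$. In this case all $y_i\ge1$.

#### A.2.4 Stability

**Lemma 13.** *Keep $s$ and $\Psi$ fixed, and replace the $y_i$ on one test block by arbitrary real numbers. The new value $\chi'$ satisfies $|\chi-\chi'|\le\ell^{-14}$.*

**Proof.** Primes denote the new quantities, and $\mathcal I$ is the index set of the block. Suppose that $\delta=|\chi-\chi'|>\ell^{-14}$. Note that $\delta\le|\mathbf a-\mathbf a'|$. By (W1), each of the intervals $[1,2]$, $[3,4]$ and $[5,6]$ contains $y_i$ for at least $\ell^{-3}d$ indices outside $\mathcal I$. In particular,

$$\beta\ge\frac{\ell^{-3}}9,\qquad\beta'\ge\frac{\ell^{-3}}{9(1+\delta)^2}. \tag{13}$$

Put $n_i=r_i/\sqrt{d\beta}$ and $n_i'=r_i'/\sqrt{d\beta'}$. These are unit vectors. Define

$$\Lambda=1-\sum_{i\notin\mathcal I}n_in_i'=\frac12\sum_{i\notin\mathcal I}(n_i-n_i')^2+\frac12\sum_{i\in\mathcal I}(n_i^2+n_i'^2).$$

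Subtract the two copies of (10). The resolvent identity and the Cauchy–Schwarz inequality give

$$|\mathbf a-\mathbf a'|\le\sqrt{\alpha\alpha'}\,|\mathbf b-\mathbf b'|+2\eta^2,$$

$$|\mathbf b-\mathbf b'|\le(1-\Lambda)\sqrt{\beta\beta'}\,|\mathbf a-\mathbf a'|+\sqrt\theta\big(\sqrt\beta+\sqrt{\beta'}\big)+2\eta^2.$$

By (12) and (13), $\Lambda\delta\le O(\ell^3\sqrt\theta)(1+\delta)$. With $\zeta=\ell^{-32}$, it follows that $\Lambda\le\zeta^6$.

*Suppose first that $\beta\le\zeta^{-3}$.* By averaging, each of the three intervals contains some $y_i$ with $i\notin\mathcal I$ and $|r_i-\sqrt{\beta/\beta'}\,r_i'|\le\zeta$. At these points $r_i\in[1/7,2]$. So the real quadratic polynomial

$$y\mapsto|y-\chi|^2-(\beta'/\beta)|y-\chi'|^2$$

is $O(\zeta)$ at three separated points, and its coefficients are $O(\zeta)$. This gives $\beta'/\beta=1+O(\zeta)$, $\operatorname{Re}\chi'=\operatorname{Re}\chi+O(\zeta)$ and $|\chi'|^2=|\chi|^2+O(\zeta)$. Both imaginary parts are positive, so $\delta=O(\sqrt\zeta)$, a contradiction.

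*Suppose next that $\beta>\zeta^{-3}$.* Let $\mathcal T=\{i\notin\mathcal I:|y_i-\chi|\le\zeta\}$. Then

$$\sum_{i\notin\mathcal T}n_i^2\le5\zeta^{-2}/\beta+2\Lambda=O(\zeta).$$

Since $\Lambda$ is small, $\sum_{i\in\mathcal T}n_i'^2\ge1/2$. As $\mathcal T$ is nonempty, we are in Case I, and (W2) gives $|\mathcal T|=O(\zeta d)$. On $\mathcal T$ we have $r_i'\le2/\delta$, so $\beta'=O(\zeta/\delta^2)$. Comparison with (13) gives $\delta/(1+\delta)=O(\ell^{-29/2})$, again a contradiction. ∎

#### A.2.5 Proof

**Small singular values.** Whenever $|\chi|\le1$, Lemma 12 gives

$$\mathbb EZ\le O(\eta d)+\sum_i\frac\eta{|y_i-\chi|}\le O(\sqrt\eta\,d)+\#\{i:|y_i-\chi|\le\sqrt\eta\}.$$

For $K$, the last set is empty in Case II, and has size $O(\sqrt\eta\,d)$ in Case I by (W2). In Case I the same bound holds for $K_j$, because Lemma 13 keeps $\chi'$ away from the new entries $y_i=0$. Thus

$$\mathbb EZ(K)=O(\sqrt\eta\,d),\qquad\text{and in Case I,}\quad\mathbb EZ(K_j)=O(\sqrt\eta\,d). \tag{14}$$

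**Expected determinants.** Multiply the $y_i$ of test block $j$ by $e^{-x}$. Let $\bar F(x)$ be the resulting expectation of $F$, let $\chi_x$ be the resulting value of $\chi$, and put $\omega_x=s/\chi_x$. For nonreal $\omega$ define

$$h(\omega)=\int\operatorname{Re}\frac1{1-w/\omega}\,d\mu(w)=\frac{d}{dx}\bar g(e^x\omega)\Big|_{x=0}=\frac{g(e^\gamma\omega)-g(\omega)}\gamma\ge0.$$

By (9), $\partial F/\partial y_i=\frac12\operatorname{Tr}\mathcal R_{ii}$. Lemma 13 gives $|\chi_x|\le0.6$, so $|y/(y-\chi_x)|\le2/\eta$ for real $y$. The first relation in (10) therefore gives

$$-\frac{\bar F'(x)}m=\frac1m\sum_{i\in\text{block }j}\operatorname{Re}\frac1{1-e^xw_i/\omega_x}+O(\eta)=h\Big(\frac{e^{-x}\omega_x}{\lambda_j}\Big)+O(\eta).$$

For the last equality, the fraction traces a circle of diameter $|\chi_x|/\operatorname{Im}\chi_x\le1/\eta$ as the weight varies. So its real part has total variation at most $2/\eta$. The distribution function of the $w_i/\lambda_j$ is within $1/q\le\eta^2$ of that of $\mu$.

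At $x=\ell^2$ the modified $y_i$ are at most $\eta^2$, so $|\bar F(\ell^2)-\mathbb EF(K_j)|\le m\eta$. Consequently

$$D_j:=\frac{\mathbb EF(K)-\mathbb EF(K_j)}m=\int_0^{\ell^2}h(e^{-x}\omega_x/\lambda_j)\,dx+O(\ell^2\eta).$$

In Case I, Lemma 13 gives $\omega_x=\omega_0(1+O(\ell^{-14}))$. By (2), a relative change $\delta$ in the argument changes $\cosh g$ by a factor $1+O(\delta)$, and hence changes $g$ by $O(\sqrt\delta)$. Replacing $\omega_x$ by $\omega_0$ in the integral thus costs $O(\ell^2\ell^{-7}/\gamma)=O(\ell^{-4})$. Also $\bar g(e^{-\ell^2}\omega_0/\lambda_j)\le\eta$, since $|\omega_0|\le2\kappa$. We conclude that

$$D_j=\bar g(\omega_0/\lambda_j)+O(\ell^{-4}).$$

The number $\omega_0$ does not depend on $j$.

In Case II, the argument of $h$ has modulus greater than $1$ for $x\le1/2$. There $h\ge1/2$, so $D_j\ge1/4-O(\ell^2\eta)$.

**Concentration.** The values of $F$ and $Z$ at $K,K_0,\dots,K_J$ are $O(1/\eta)$-Lipschitz functions of $\sqrt d\,G$. Except with probability $e^{-\eta^5d^2}$, all of them are within $\eta d$ of their means.

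Assume this and $\mathcal E$, and let $\tilde A\in\mathcal B$ be as in the proposition. Apply Lemma 11 with $\Phi-(\tilde A-A_0)$ in place of $\Phi$, keeping the same $s$. This moves each of these matrices by at most $\eta^3/s$, and changes $F$ and $Z$ by at most $\eta d$. By (14), and since $m\ge\theta d/2$,

$$v_j(R)\ge D_j-O(\ell^2\sqrt\eta/\theta)$$

in both cases, and the matching upper bound holds in Case I. Since $\sqrt\eta/\theta=\sqrt\theta$, Cases I and II give the two alternatives of the proposition. ∎

### A.3 Proof of Lemma 6

If $\det P\equiv0$, we replace $P$ by $P+\delta I$ and let $\delta$ range over $\mathbb R$. It is convenient to do this for every algorithm. For pairs $(z,\delta)$ with $P(z)+\delta I$ invertible, put $\Phi=(P(z)+\delta I)^{-1}Q(z)$. The orthogonal projector onto the graph of $\Phi$ is

$$\Pi=I-T^*(TT^*)^{-1}T,\qquad T=[\,Q(z),\ -P(z)-\delta I\,].$$

The real and imaginary parts of its entries are rational functions of $(\operatorname{Re}z,\operatorname{Im}z,\delta)$. They have degree $O(pd)$ and a common positive denominator.

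Compare each of them with a grid in $[-1,1]$ of spacing $e^{-\ell^3}/d$. A list of $n\ge2$ real polynomials of degree at most $D$ in three variables has $(nD)^{O(1)}$ sign patterns (Pollack and Roy, 1993). So the pairs $(z,\delta)$ fall into $(pd)^{O(1)}e^{O(\ell^3)}$ classes, on each of which $\Pi$ varies by at most $3e^{-\ell^3}$. Choose one matrix $\Phi'$ from each class of each algorithm. By the hypothesis on $S$ and a union bound, some $G$ satisfies $\mathcal E$ and the conclusion of Proposition 5 for all these matrices.

Now fix an algorithm, $\tilde A$ and $z$ as in the lemma. Take $\delta\ne0$ so small that $\Phi$ is defined and $R_\delta=(\Phi-\tilde A)^{-1}$ is within $e^{-\ell^3}$ of $R(z)$. Let $\Phi'$ be the representative of its class, with projector $\Pi'$. The matrices

$$Y=\begin{pmatrix}R_\delta\\I+\tilde AR_\delta\end{pmatrix},\qquad H=[\,-\tilde A,\ I\,]$$

have norm at most $e^\ell$, and satisfy $\Pi Y=Y$ and $HY=I$. Hence $H\Pi'Y=I+O(e^{2\ell-\ell^3})$. The matrix $\Pi'Y(H\Pi'Y)^{-1}$ is a right inverse of $H$ with range in the graph of $\Phi'$. Its upper block is therefore $R'=(\Phi'-\tilde A)^{-1}$, and $\|R'-R(z)\|\le e^{-\ell^3/2}$.

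Each $v_j$ is $O(e^{\ell^2})$-Lipschitz in $R$. Applying Proposition 5 to $R'$, we find that either $V_j(z)\ge1/5$ for all $j$, or there is $\omega$ with

$$\bar g(\omega/\lambda_j)\le V_j(z)\le\bar g(\omega/\lambda_j)+2t^3\qquad\text{for all }j.$$

In the first case (4) is immediate. In the second, $V_j(z)\ge(1+6t^2)t/2$ implies $2(1-t^2)\bar g(\omega/\lambda_j)\ge t$. Lemma 4 then gives $V_{j+1}(z)\ge t$. ∎

### A.4 Proof of Corollary 8

Suppose that the conclusion fails. Put

$$\delta=\rho_\kappa^{1+\gamma/2}-\rho_\kappa^{1+\gamma}=\Omega(\gamma/\sqrt\kappa),\qquad\varepsilon=\min\{\gamma/2,\ \delta/(4\kappa C^2)\}.$$

Restricting $\xi$ to a grid of spacing $\varepsilon$ gives a family described by $S+O(\nu\ln(1/\varepsilon))$ bits. If $c'$ is large enough, Theorem 7 applies to this family with $\gamma/2$ in place of $\gamma$.

Take $\tilde A\in\mathcal B$, and an algorithm in the original family which satisfies the guarantee at $\tilde A$. For $|z|\ge\rho_\kappa^{1+\gamma/2}$, the Neumann series gives $\|(z-M(\tilde A))^{-1}\|\le C/\delta$. Rounding $\xi$ to the grid and moving $\tilde A$ by $\varepsilon$ changes $M$ by at most $2\kappa C\varepsilon\le\delta/(2C)$. So no such $z$ becomes an eigenvalue. This contradicts Theorem 7 with $k=1$ and $r(z)=z$. ∎

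### A.5 Proof of Corollary 9

Scale the preconditioners so that $\varepsilon I\preceq N\preceq I$. Put $k_0=\lfloor d/\ell'^{c'}\rfloor$, which we may assume is positive. Let $\delta=(\varepsilon/(\kappa d))^{c_1}$ for a large absolute constant $c_1$.

Consider the algorithms

$$x\mapsto x-(N+XY^\top)\nabla f(x),$$

where $N$ is one of the preconditioners, and $X,Y$ are $d\times k_0$ matrices whose entries are multiples of $\delta^4$ in $[-1/\delta,1/\delta]$. They are described by $S+O(dk_0\ln(1/\delta))$ bits. We choose $c'$ after $c_1$, so that Theorem 7 applies with $\gamma/2$ and tolerance $\delta^2$. For large $c_1$, the number $\kappa\delta$ is smaller than both $\varepsilon$ and the radius of $\mathcal B$. Let $\tilde A$ be the center of $\mathcal B$.

Given $N$, write $\tilde A^{1/2}N\tilde A^{1/2}=U\operatorname{diag}(h_i)U^\top$ with $h_1\le\dots\le h_d$. Put

$$A=\tilde A^{1/2}U\operatorname{diag}(1+i\delta/d)_{i=1}^d\,U^\top\tilde A^{1/2}.$$

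Then $\|A-\tilde A\|\le\kappa\delta$, so $A\in\mathcal B$. The eigenvalues $\mu_i=h_i(1+i\delta/d)$ of $NA$ are separated by at least $\Delta=\varepsilon\delta/d$.

Let $\pi$ be a real polynomial with $\deg\pi\le k\le k_0$ and $\pi(0)=1$. Call $\mu_i$ *good* if its distance from every root of $\pi$ is at least $\Delta/2$. At most $k<d$ eigenvalues are not good. In the spectral decomposition of $A^{1/2}NA^{1/2}$, replace each of them by a good one. This changes $N$ by a matrix of rank at most $k$ and norm at most $\kappa$. The result is within $\delta^2$ of some $N'=N+XY^\top$ in our family.

Let $\|A'-A\|\le\delta^2$. By the Bauer–Fike theorem, every eigenvalue of $N'A'$ is within $O(\kappa^{3/2}\delta^2)$ of a good $\mu_i$. Factoring $\pi$, we obtain

$$\rho(\pi(N'A'))\le\big(1+O(\kappa^{3/2}\delta^2/\Delta)\big)^k\max_i|\pi(\mu_i)|\le\rho_\kappa^{-\gamma k/2}\max_i|\pi(\mu_i)|.$$

Theorem 7, applied at $A\in\mathcal B$ with $r(z)=\pi(1-z)$, now gives $\max_i|\pi(\mu_i)|\ge\rho_\kappa^{(1+\gamma)k}$.

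The squared relative error of conjugate gradients is $\min_\pi\sum_i\alpha_i\pi(\mu_i)^2$, where $\alpha$ is a probability vector determined by $x^0$. Every probability vector occurs. By the minimax theorem, the maximum over $\alpha$ equals $\min_\pi\max_i\pi(\mu_i)^2$, as observed by Greenbaum (1979). This proves the corollary. ∎
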